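# Sharp Doubly Exponential Bounds on the Observations Needed for Worst-Case Topology Verification in Natural Gas Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for verifying the topology of a natural gas network hold once the number of noisy observations is sufficiently large. We determine how large it must be in the worst case. We consider steady Weymouth flow without compressors, bounded pressures and pipeline constants, and changes whose switched pipelines contain no cycle. The sensors are required to reveal every such change that moves gas, from noise-free data and for all pipeline constants. Let $\nu$ be the number of independent unmetered loops, $U$ the number of non-reference nodes without a pressure sensor, and $k=\min(\nu,U+1)$. We prove that $O(\varepsilon^{-2^{k+1}})$ observations detect a change carrying flow $\varepsilon$ at every operating point. For every pair $(\nu,U)$ with $k\ge2$, we construct a network on which every test needs $\Omega(\varepsilon^{-2^{k+1}})$ observations. Two parallel lines joined by crossovers already attain the bound. For such a network with $n$ crossovers, identical pipelines, metered injections and one switched pipeline, we also find the asymptotically optimal number of additional sensors. For fixed noise, fixed small $\varepsilon$, and $T_a\ge n^3$ observations with $\log\log T_a=o(n)$, it is $(1+o(1))\,n/(2\log_2\log_2T_a)$.

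**Index Terms.** Natural gas networks, topology verification, sample complexity, sensor placement, generalized likelihood ratio test.

## I. Introduction

A valve can fail or be tampered with, and so can the record of its position. The operator of a gas network then controls a topology that is not the one in the ground. Sensor measurements can expose the discrepancy, provided that enough of them are collected. This paper asks how many are enough, for any test whatever.

Wang and Blum [1] formulate topology verification in gas networks as a composite hypothesis test. They propose a semidefinite relaxation of the generalized likelihood ratio test (GLRT), an asymptotic formula for its detection probability, and a rank condition for placing sensors. Their formula is evaluated at a given operating point, and gives no bound that is uniform over loads or networks. For water networks, the authors of [2] place sensors so that local observability holds for all pipe parameters, assuming that every pipe carries flow. In [3] and [4], topological conditions are given under which a nonlinear circuit has a unique solution for all monotone resistors. Our Lemma 2 is a criterion of this type. The criteria in [2]–[4] are qualitative and do not measure the effect of noise.

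The closest quantitative tool we know is the effective Łojasiewicz inequality of [5]. It applies whenever noise-free readings reveal the change. On a network with $N+1$ nodes and $L$ pipelines, it shows that a change carrying flow $\varepsilon$ moves the readings by at least a constant times $\varepsilon^{\beta}$, with $\beta\le2^{O(N+L)}$. Repeated squaring is the standard reason for such exponents [5], [6], and it also produces the doubly exponential tails of waves in granular chains [7]. These works do not show whether a gas network with well-placed sensors can behave this way.

We show that it can, and find the exact worst-case exponent for compressor-free networks and the placements of Definition 1. Theorem 1 proves $\beta\le2^k$, with explicit constants, by a combinatorial argument on cycles and cuts. Theorem 2 attains $2^k$ on two planar networks for every choice of pipeline constants in the allowed range. Its placements satisfy the rank condition of [1], so no improvement of the algorithm in [1] can avoid doubly exponential growth under that condition. Theorem 3 shows that, on one family of networks, moving the sensors does not help unless many are added.

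### A. Notation and organization

The norm $\|\cdot\|$ is Euclidean. Table I lists the main symbols.

**Table I. Main notation**

| Notation | Description |
|---|---|
| $N$, $L$ | Numbers of non-reference nodes and of pipelines |
| $p$, $\pi=p^2$, $\phi$, $q$ | Pressures, squared pressures, flows, injections |
| $w$, $d$ | Differences of $\pi$ and of $\phi$ between two states |
| $r(\theta)$ | Noise-free readings in state $\theta$ |
| $\Delta(\varepsilon)$ | Least distance between readings under the two hypotheses |
| $T^*(\varepsilon)$ | Least number of observations for reliable verification |

Sections II and III give the model and the test. Section IV gives the upper bound and Section V the lower bounds. Section VI evaluates a lower bound numerically, and Section VII discusses the scope of the results.

## II. Natural Gas Network Model

The network has nodes $0,\dots,N$ and $L$ oriented pipelines, which may be parallel. Some pipelines are changeable. A *topology* is the set of pipelines in service. A pipeline $l=(i,j)$ in service obeys the Weymouth equation

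$$\pi_i-\pi_j=c_l\phi_l|\phi_l|,\tag{1}$$

and a pipeline out of service has $\phi_l=0$. The injection $q_i$ is the net pipeline flow leaving node $i$. The reference pressure $p_0$ is known. As in the likelihood of [1], $q_0$ is not among the measurements.

**Assumption 1.** There are no compressors. Pressures satisfy $1\le p_i\le2$, with $1<p_0<2$, and the pipeline constants satisfy $1\le c_l\le\kappa$.

A *state* $\theta$ is a topology and a pressure vector in this range, together with the resulting flows and injections. In every state $|\phi_l|\le\sqrt{3/c_l}$.

For two solutions of (1), put $w=\pi'-\pi$ and $d=\phi'-\phi$. On a pipeline $l=(i,j)$ in service in both,

$$w_i-w_j=\rho_ld_l,\qquad \tfrac12c_l(|\phi_l|+|\phi_l'|)\le\rho_l\le c_l(|\phi_l|+|\phi'_l|).\tag{2}$$

Indeed, $\rho_l/c_l$ equals $|\phi_l|+|\phi_l'|$ if the flows have the same sign, and $(\phi_l^2+\phi_l'^2)/(|\phi_l|+|\phi_l'|)$ otherwise. Thus $w_i-w_j$ and $d_l$ have the same sign. For two states, Assumption 1 gives

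$$\tfrac12d_l^2\le|w_i-w_j|\le4\kappa|d_l|.\tag{3}$$

## III. Topology Verification

A placement consists of pressure sensors at a set $\Gamma$ of non-reference nodes, injection sensors at some non-reference nodes, and flow meters on some pipelines. It has $M\le2N+L$ sensors.

**Assumption 2.** The operator receives $T_a$ independent observations with distribution $\mathcal N(r(\theta),\sigma^2I_M)$, for one unknown state $\theta$.

The operator believes in a topology $A_0$ and tests it against a given family of alternatives. For an alternative $A$, a pipeline is *common* if it is in service in both $A_0$ and $A$. It is *switched* if it is in service in exactly one.

**Assumption 3.** For each alternative, the switched pipelines contain no cycle.

This holds for all single-pipeline changes and for both test networks of [1].

Let $\Theta(A,\varepsilon)$ be the set of states of $A$ in which every changeable pipeline in service carries a flow of magnitude at least $\varepsilon>0$. We test

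$$H_0:\ \theta\in\Theta(A_0,\varepsilon)\qquad\text{against}\qquad H_1:\ \theta\in\Theta(A,\varepsilon)\ \text{for some alternative }A,$$

and assume that both sets of states are nonempty. Let $T^*(\varepsilon)$ be the least $T_a$ for which some test errs with probability at most $10^{-3}$ in each of these states. This is the reliability level used in [1]. Let $\Delta(\varepsilon)$ be the minimum of $\|r(\theta)-r(\theta')\|$ over $\theta$ under $H_0$ and $\theta'$ under $H_1$. The following reduction is standard.

**Lemma 1.** *With $\Delta=\Delta(\varepsilon)$,*

$$36\sigma^2/\Delta^2\le T^*(\varepsilon)\le\big\lceil4\sigma^2(\sqrt M+4)^2/\Delta^2\big\rceil .$$

*The GLRT with threshold one achieves the upper bound.*

*Proof.* For a closest pair of states, the Neyman–Pearson lemma requires $\sqrt{T_a}\,\Delta/(2\sigma)$ to be at least the $0.999$ normal quantile, which exceeds $3$.

The GLRT selects the hypothesis whose set of readings is nearer to the sample mean. It is correct when the averaged noise has norm less than $\Delta/2$. A standard Gaussian vector in $\mathbb R^M$ has norm at least $\sqrt M+4$ with probability at most $e^{-8}<10^{-3}$. ∎

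**Definition 1 (Structurally proper placement).** A placement is *structurally proper* if the following holds for all positive pipeline constants and every alternative $A$. Whenever a state of $A_0$ and a state of $A$ have equal readings, every switched pipeline has zero flow in both.

If a placement fails this requirement, then for some pipeline constants a change that moves gas is invisible, however many observations are taken.

Form the *extended graph* from all $L$ pipelines and $N$ supply arcs, where the arc from $0$ to $i$ carries $q_i$. Every state gives a circulation in this graph, and we extend $d$ to the supply arcs accordingly. An arc is *metered* if it has a flow meter or an injection sensor.

**Definition 2 (Index of a placement).** Let $\nu$ be the cycle rank of the subgraph of unmetered arcs, and let $U=N-|\Gamma|$. The *index* is $k=\min(\nu,U+1)$.

Call $(\hat d,\hat w)$ a *blind pair* for an alternative $A$ if the following three conditions hold.

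1. $\hat d$ is a circulation that vanishes on metered arcs and on pipelines in neither topology, and is nonzero on some switched pipeline.
2. $\hat w$ is a function on the nodes that vanishes on $\Gamma\cup\{0\}$.
3. $\hat d_l$ and $\hat w_i-\hat w_j$ have the same sign ($+$, $-$ or $0$) on every common pipeline $l=(i,j)$.

**Lemma 2 (Sign criterion).** *Under Assumption 3, a placement is structurally proper if and only if no alternative has a blind pair.*

*Proof.* By (2), the difference of two states that violate Definition 1 is a blind pair.

Conversely, take a blind pair. The switched pipelines form a forest, so there is a node function $z$ with $z_0=0$ such that

- $z_i-z_j=-\hat d_l$ for switched $l=(i,j)\in A_0$;
- $(z_i+\hat w_i)-(z_j+\hat w_j)=\hat d_l$ for switched $l=(i,j)\in A$.

Use the squared pressures $\pi=p_0^2+tz$ for $A_0$ and $\pi'=\pi+t\hat w$ for $A$. These are in range for small $t>0$. On every pipeline, $\phi'_l-\phi_l$ has the sign of $\hat d_l$ and is proportional to $c_l^{-1/2}$. Choose each $c_l>0$ so that $\phi'_l-\phi_l=\hat d_l$. By conservation, the injections then also differ by $\hat d$. The readings agree, while some switched pipeline carries gas. ∎

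## IV. An Upper Bound for Structurally Proper Placements

**Theorem 1 (Uniform upper bound).** *Suppose that Assumptions 1–3 hold and that the placement is structurally proper with index $k$. Put $K=12\kappa NL$. Let $\theta$ be a state of $A_0$ and $\theta'$ a state of an alternative. If some switched pipeline carries at least $\varepsilon$ in one of them, then*

$$\|r(\theta)-r(\theta')\|\ge K\Big(\frac{\varepsilon}{KL}\Big)^{2^k}.\tag{4}$$

*Consequently,*

$$T^*(\varepsilon)\le\Big\lceil\sigma^2\Big(\frac{12\kappa NL^2}{\varepsilon}\Big)^{2^{k+1}}\Big\rceil.\tag{5}$$

*Proof.* See Appendix A. ∎

The idea is to split $d$ into cycles and $w$ into cuts. By (3), a cycle of weight $\lambda$ forces a cut of weight at least of order $\lambda^2$. A cut forces a cycle of at least comparable weight. Following these implications must lead to a sensor, since otherwise the cycles and cuts collected would form a blind pair. Each squaring uses up one unmetered loop and one cut, so at most $k$ squarings occur.

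## V. Matching Lower Bounds

We use two planar networks, each defined for $k\ge2$.

The *twin line* has stations $j=1,\dots,k$, each with two nodes $a_j,b_j$ and a crossover $a_jb_j$. Line segments $a_{j-1}a_j$ and $b_{j-1}b_j$ join consecutive stations. The only changeable pipeline $e$ is parallel to the first crossover. The reference is $b_k$. There is an injection sensor at every other node and one pressure sensor, at $a_k$. Here $N=2k-1$, $\nu=k$, $U=2k-2$, and all degrees are at most three.

The *fan* is obtained by deleting the segments $b_{j-1}b_j$, merging the odd $b_j$ into one hub, and merging the even $b_j$ into another. The hub $b_k$ is the reference. There are injection sensors at all $a_j$, and pressure sensors at $a_k$ and the other hub. Here $N=k+1$, $L=2k$, $\nu=k$ and $U=k-1$.

Both placements have index $k$ and use $N+1$ sensors. In both networks, put $\ell_j=3$ for odd $j$ and $\ell_j=2$ for even $j$, and take $p_0^2=\ell_k$.

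Consider a first state with $e$ in service and a second without it, whose metered injections agree. In the fan, suppose also that $w=0$ at both hubs. We use the following quantities:

- $x_1$ is the flow in $e$ in the first state, from $a_1$ to $b_1$;
- $x_j$ is the value of $d$ on $a_{j-1}a_j$ for $2\le j\le k$, and $x_{k+1}=0$;
- $y_j$ is the value of $d$ on crossover $j$, and $u_j=w(a_j)-w(b_j)$.

In the twin line, conservation gives $d=-x_j$ on $b_{j-1}b_j$. In both networks, conservation and (2) give

$$x_j=y_j+x_{j+1},\qquad u_{j-1}=u_j+R_jx_j,\qquad\operatorname{sign}u_j=\operatorname{sign}y_j.\tag{6}$$

Here $R_j$ is the sum of the slopes $\rho_l$ of the segments between stations $j-1$ and $j$. By backward induction, all $x_j,y_j,u_j$ with $j\le k$ have the sign of $y_k$.

**Lemma 3 (Repeated squaring).** *Let the pipeline constants be arbitrary in $[1,\kappa]$, and let $0<\varepsilon\le1/(4\kappa)$. Both networks have a pair of states as above with $x_1=\varepsilon$, with $\pi(a_k)=\ell_k$ in the first state, and with*

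$$0\le u_k\le(4\kappa\varepsilon)^{2^k}/(4\kappa).$$

*Proof.* For the first state, give both nodes of station $j$ the squared pressure $\ell_j$, except that $\pi(a_1)=3+c_e\varepsilon^2$. Then $e$ carries $\varepsilon$ and crossovers $2,\dots,k$ are idle. Each segment has a squared-pressure drop of magnitude at least $1$, so $c_l|\phi_l|\ge1$ there. By (2), $R_j\ge1/2$ whatever the second state is.

We build the second state backward. Set $x_k=y_k=t\ge0$ and $w(b_k)=0$, with $w=0$ at both hubs in the fan. Equation (1) on crossover $k$ determines $w(a_k)$. Given $x_j$, equation (1) on the segments determines $w$ at station $j-1$. The crossover there determines $y_{j-1}$, and conservation determines $x_{j-1}$. The resulting $x_1$ is continuous in $t$, vanishes at $t=0$, and is at least $t$. Choose $t$ so that $x_1=\varepsilon$.

Let $c$ be the constant of the first crossover and $\phi$ its flow in the first state. Then $c\phi=\sqrt{c\,c_e}\,\varepsilon\le\kappa\varepsilon$. Since $0\le y_1\le\varepsilon$,

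$$u_1=c(2\phi y_1+y_1^2)\le3\kappa\varepsilon^2.$$

For $j\ge2$ the crossover is idle in the first state, and (6) gives $0\le y_j\le x_j\le2u_{j-1}$. Hence

$$u_j\le\kappa y_j^2\le4\kappa u_{j-1}^2.\tag{7}$$

Starting from $4\kappa u_1\le(4\kappa\varepsilon)^2$, induction gives $4\kappa u_j\le(4\kappa\varepsilon)^{2^j}$.

Finally, $w(a_j)\ge0\ge w(b_j)$ and $u_j\le u_1\le3/16$. Also $c_e\varepsilon^2\le1/16$. So both states have squared pressures in $[1,4]$. ∎

**Theorem 2 (The exponent is attained).** *The placements on the twin line and the fan are structurally proper and satisfy the rank condition of [1, Theorem 5]. Under Assumptions 1 and 2, for all pipeline constants in $[1,\kappa]$ and all $0<\varepsilon\le1/(4\kappa)$,*

$$T^*(\varepsilon)\ge(48\sigma)^2\Big(\frac1{4\kappa\varepsilon}\Big)^{2^{k+1}},\tag{8}$$

*whichever of the two topologies the operator believes. For every $(\nu,U)$ with $\min(\nu,U+1)=k\ge2$, there is a network with a structurally proper placement that has these parameters and satisfies (8).*

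*Proof.* If two states have equal readings, then (6) applies and $u_k=0$. Hence $x_1=0$, which proves structural properness.

Without compressors, the kernel of the matrix in the rank condition consists of node functions that vanish on $\Gamma\cup\{0\}$ and are harmonic, with edge weights $1/c_l$, at the nodes with injection sensors. Every non-reference node has one of the two kinds of sensor, and the network without $e$ is connected. The maximum principle makes the kernel trivial.

The states of Lemma 3 differ in only one reading, the pressure at $a_k$. That difference is at most $u_k/2\le(4\kappa\varepsilon)^{2^k}/8$. Lemma 1 gives (8).

For general $(\nu,U)$, add to the fan $\nu-k$ unmetered pipelines between the hubs. Also attach to the reference $U-k+1$ dead-end nodes that have only injection sensors. Give the new nodes the same pressures in both states. None of the arguments changes. ∎

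Thus $T^*(\varepsilon)=\Theta(\varepsilon^{-2^{k+1}})$ on these networks as $\varepsilon\to0$. On the twin line the two states also have the same $q_0$, so knowing it would not help.

**Corollary 1.** *Fix $\sigma$, $\kappa$ and $\varepsilon<1/(4\kappa)$. Over networks with $N$ non-reference nodes and at most $N^2$ pipelines, with structurally proper placements and under Assumptions 1–3, the worst case satisfies*

$$\log_2\log_2T^*(\varepsilon)=N+O(\log\log N).$$

*Proof.* Use (5) with $k\le N+1$, and (8) for the fan with $k=N-1$. ∎

### A. Sensors versus observations

We now let the operator choose the placement. Take a twin line with $n\ge2$ stations, all $c_l=1$, and reference $b_n$. Put a changeable pipeline $e_j$ parallel to every crossover. The operator believes that all $e_j$ are out of service, and the alternatives have exactly one in service. All non-reference injections are metered. The operator adds $s$ pressure sensors or flow meters anywhere, including on the $e_j$.

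**Theorem 3 (Tradeoff for the best placement).** *For this network, under Assumptions 1 and 2, let $m\ge2$ be an integer and $0<\varepsilon\le1/8$.*

*(a) If $(s+1)(2m-1)<n$, then every placement has $T^*(\varepsilon)\ge36\sigma^2(8\varepsilon)^{-2^{m+1}}$.*

*(b) Some placement of at most $\lceil n/(2m)\rceil$ flow meters has $T^*(\varepsilon)\le\lceil n^2\sigma^2(324/\varepsilon)^{2^{m+1}}\rceil$.*

*Fix $\sigma$ and $\varepsilon<1/8$, and let $n\to\infty$ with $T_a\ge n^3$ and $\log\log T_a=o(n)$. The least $s$ that permits $T^*(\varepsilon)\le T_a$ is then*

$$s=(1+o(1))\,\frac{n}{2\log_2\log_2T_a}.\tag{9}$$

*Proof.* See Appendix B. ∎

In this regime, halving the number of additional sensors requires roughly squaring $\log_2T_a$.

## VI. Numerical Results

Table II evaluates (8), rounded down, for the twin line with $\kappa=1$, $\sigma=0.01$ and $\varepsilon=1/8$. The switched pipeline then carries about one eighth of the flow in a line segment. The entries are proved lower bounds, not simulations.

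**Table II. Observations needed by every test on the twin line**

| Nodes | 4 | 6 | 8 | 10 | 14 |
|---|---|---|---|---|---|
| Lower bound | $58$ | $1.5\times10^4$ | $9.8\times10^8$ | $4.2\times10^{18}$ | $2.6\times10^{76}$ |

The simulations in [1] need between 47 and 114 observations on 14-node networks. They use a different noise level, with pressure and injection sensors at every node and meters on all fixed pipelines. Table II shows that such figures do not extend to all placements that pass the rank condition.

## VII. Conclusions and Discussion

Under Assumptions 1–3, the worst-case number of observations for a structurally proper placement of index $k\ge2$ has order $\varepsilon^{-2^{k+1}}$. The lower bounds apply to every test, including the standard and relaxed GLRTs of [1]. The upper bound is for the unrelaxed GLRT and makes no claim about running time. It does not cover compressors, or placements that work only for particular pipeline constants. An individual network of index $k$ may also have a smaller exponent.

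For structurally proper placements, the double exponential comes from nearly idle pipelines. Suppose that every common pipeline carries at least $\eta$ in one of the two states. Then (2) gives $|w_i-w_j|\ge\eta|d_l|/2$, and the proof in Appendix A replaces (4) by $(\varepsilon/L)(\eta/K)^k$. For a linear law in place of (1), as in DC electrical networks, the same proof gives $(\varepsilon/L)K^{-k}$. Both bounds are only singly exponential in $k$.

The effect does not disappear abruptly when the crossovers carry a little gas. If they carry at most $\eta$ and the segments remain loaded as in Lemma 3, then (7) becomes $u_j\le4\kappa u_{j-1}(\eta+u_{j-1})$. Each lightly used crossover still attenuates the signal strongly. Real friction becomes linear at very small flows, so the extreme entries of Table II describe the Weymouth model used in [1]. Their practical message is that lightly used crossovers between a changeable pipeline and the nearest sensor call for another sensor rather than more observations.

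## Appendix A. The Proof of Theorem 1

Let $e$ be a switched pipeline with $|d_e|\ge\varepsilon$, and put $\delta=\|r(\theta)-r(\theta')\|$. Steps 1 and 2 use the classical conformal decompositions of flows and potential differences [8].

**Step 1: Cycles.** A nonzero circulation contains a simple cycle that follows its direction on every arc. Subtract from $d$ the largest multiple of such a cycle that reverses no sign, and repeat. With $\chi_C$ the signed indicator of $C$, this gives

$$d=\sum_C\lambda_C\chi_C,\qquad|d_a|=\sum_{C\ni a}\lambda_C\ \text{ for every arc }a,\qquad\lambda_C>0.$$

Each subtraction empties an arc that later cycles do not use, so the $\chi_C$ are linearly independent. The extended graph has cycle rank $L$, so there are at most $L$ cycles.

Call a cycle *visible* if it contains a metered arc, and *hidden* otherwise. At most $\nu$ cycles are hidden. A visible cycle satisfies $\delta\ge\lambda_C$.

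**Step 2: Cuts.** Let $t_0<\dots<t_h$ be the distinct values of $w$. For $1\le i\le h$, define the cut $S_i=\{v:w_v\ge t_i\}$ with weight $\tau_{S_i}=t_i-t_{i-1}$. There are at most $N$ cuts. For any two nodes, $|w_v-w_{v'}|$ is the total weight of the cuts that separate them.

Call a cut *visible* if it separates a node of $\Gamma$ from node $0$, and *hidden* otherwise. Since $w_0=0$ and $|w_v|\le4|p'_v-p_v|$, a visible cut satisfies $\delta\ge\tau_S/4$.

A hidden cut $S_i$ contains none or all of $\Gamma\cup\{0\}$. In the first case, assign to it a node with value $t_i$, which is positive. In the second case, assign to it a node with value $t_{i-1}$, which is negative. The assigned nodes are distinct and lie outside $\Gamma\cup\{0\}$. Hence at most $U$ cuts are hidden.

**Step 3: Arrows.** Let $l=(i,j)$ be a common pipeline with $d_l\ne0$, or equivalently with $w_i\ne w_j$. Choose a heaviest cycle $C(l)$ through $l$ and a heaviest cut $S(l)$ separating $i$ from $j$. For each such $l$, draw an arrow $C\to S(l)$ from every cycle $C$ through $l$. Also draw an arrow $S\to C(l)$ from every cut $S$ separating $i$ from $j$. By (3), these arrows satisfy, respectively,

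$$\tau_{S(l)}\ge\frac{|w_i-w_j|}{N}\ge\frac{\lambda_C^2}{2N},\qquad\lambda_{C(l)}\ge\frac{|d_l|}{L}\ge\frac{\tau_S}{4\kappa L}.\tag{10}$$

**Step 4: A sensor is reached.** Let $C_0$ be a heaviest cycle through $e$, so that $\lambda_{C_0}\ge\varepsilon/L$. Let $\mathcal R$ be the set of cycles and cuts reachable from $C_0$ along arrows, including $C_0$. Suppose that all members of $\mathcal R$ are hidden, and put

$$\hat d=\sum_{C\in\mathcal R}\chi_C,\qquad\hat w=\sum_{S\in\mathcal R}\big(\mathbf 1_S-\mathbf 1_S(0)\big).$$

There is no cancellation on any arc. Where $\hat d_l$ is nonzero it has the sign of $d_l$, and where $\hat w_i-\hat w_j$ is nonzero it has the sign of $w_i-w_j$.

Let $l=(i,j)$ be common. If $\hat d_l\ne0$, then $S(l)\in\mathcal R$, so $\hat w_i\ne\hat w_j$. If $\hat w_i\ne\hat w_j$, then $C(l)\in\mathcal R$, so $\hat d_l\ne0$. By (2), the signs therefore agree on every common pipeline.

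Moreover, $\hat d_e\ne0$, and $\hat d$ vanishes on metered arcs and on pipelines in neither topology. Also $\hat w$ vanishes on $\Gamma\cup\{0\}$. So $(\hat d,\hat w)$ is a blind pair, contrary to Lemma 2. Hence $\mathcal R$ has a visible member.

**Step 5: Counting the squarings.** Take a shortest path of arrows from $C_0$ to a visible member. Suppose that it has $g$ arrows from a cycle to a cut. These arrows start at distinct hidden cycles, so $g\le\nu$. They end at distinct cuts, all hidden except possibly the last, so $g\le U+1$. Thus $g\le k$.

Let $\lambda_0,\lambda_1,\dots$ be the weights of the successive cycles on the path. By (10), $\lambda_{i+1}\ge\lambda_i^2/(8\kappa NL)\ge\lambda_i^2/K$. Therefore

$$\lambda_i\ge K\big(\varepsilon/(KL)\big)^{2^i}.$$

If the path ends at a cycle, then $\delta\ge\lambda_g$. If it ends at a cut, then $\delta\ge\lambda_{g-1}^2/(8N)\ge\lambda_{g-1}^2/K$. In both cases $\delta\ge K(\varepsilon/(KL))^{2^g}$. Since $\varepsilon\le\sqrt3<KL$ and $g\le k$, this proves (4).

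Every pair of states under $H_0$ and $H_1$ has a switched pipeline carrying at least $\varepsilon$. Also $2(\sqrt M+4)\le2\sqrt{3NL}+8\le K$. Lemma 1 now gives (5). ∎

## Appendix B. The Proof of Theorem 3

**Part (a).** Mark station $n$ and the station of each additional sensor. For a meter on a line segment, mark one of its two end stations. The unmarked stations form at most $s+1$ runs, and there are at least $n-s-1>(s+1)(2m-2)$ of them. So there is a window $W$ of $2m-1$ consecutive unmarked stations. Let $j$ be its center.

Apply Lemma 3 to a twin line with $m$ stations, with $\kappa=4$ and with $\varepsilon/2$ in place of $\varepsilon$. Give the first crossover and $e$ the constant $4$, and all other pipelines the constant $1$. Glue two copies of this line along their first station. Two parallel pipelines of constant $4$ act as one pipeline of constant $1$.

We obtain two states on $W$ with equal injections, and $e_j$ carries $\varepsilon$ in the first. At both ends of $W$, the difference $w$ is zero at the $b$-node and equals $u_m$ at the $a$-node, where $16u_m\le(8\varepsilon)^{2^m}$.

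Outside $W$, give the two states the same pressures. At each $a$-node adjacent to $W$, choose the squared pressure $5-\ell_m$. Among pipelines not inside $W$, flows then differ only on the at most two $a$-segments that leave $W$. These have a squared-pressure drop of magnitude $1$ in the first state, so (2) gives $|d_l|\le2u_m$ on them.

Each such segment affects at most two injection readings and one flow reading. No additional sensor lies inside $W$. Hence $\Delta(\varepsilon)\le12u_m\le(8\varepsilon)^{2^m}$, and Lemma 1 applies.

**Part (b).** Split the stations into $\lceil n/(2m)\rceil$ consecutive blocks of at most $2m$ stations. Put a meter on a middle $a$-segment of each block, or on an adjacent segment if the block has one station. Now number the stations $1,2,\dots$ outward from any station $j$. In one of the two directions, a meter lies between stations $i$ and $i+1$ for some $i\le m$.

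Let $\theta$ be a state of $A_0$, and let $\theta'$ be a state in which $e_j$ carries $f\ge\varepsilon$. We take this flow to run from $a_j$ to $b_j$, since the other case only reverses all signs below. Put $\delta=\|r(\theta)-r(\theta')\|$.

Let $\phi''$ minimize $\sum_l|\phi_l|^3/3$ among flows in $A_0$ with the injections of $\theta'$. Its Lagrange multipliers satisfy (1). They need not lie in the pressure range, and we will not use that they do.

By (2), the difference of two solutions of (1) has no directed cycle on the fixed pipelines. It therefore splits into paths from its sources to its sinks. On each fixed pipeline this gives

$$|\phi''_l-\phi_l|\le\sum_{v\ge1}|q'_v-q_v|\le\sqrt N\,\delta,\qquad|\phi''_l-\phi'_l|\le f\le\sqrt3.\tag{11}$$

In particular, the slopes in (2) for the pair $(\phi',\phi'')$ are at most $3\sqrt3<6$.

For this pair, the relations (6) hold on each side of station $j$, except that conservation at the center reads $f=y_1+x_2^{\rm left}+x_2^{\rm right}$. A missing side contributes zero. Backward induction from the ends of the line shows that all these quantities have the sign of $u_1$, so they are positive.

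By (2) and (6), $u_i\ge y_i^2/2$ and $u_i\ge x_{i+1}^2/2$ on either side. Put $x_1=f$. Each $x_i$ is a sum of at most three of these terms, so $u_i\ge x_i^2/18$. On the other hand, whenever station $i+1$ exists,

$$u_i=u_{i+1}+R_{i+1}x_{i+1}\le6y_{i+1}+12x_{i+1}\le18x_{i+1}.$$

Hence $x_{i+1}\ge x_i^2/324$, and so $x_{i+1}\ge324(\varepsilon/324)^{2^i}$.

At the meter, (11) gives $\delta\ge x_{i+1}-\sqrt N\,\delta$. Since $i\le m$,

$$\Delta(\varepsilon)\ge\frac{324}{1+\sqrt N}\Big(\frac{\varepsilon}{324}\Big)^{2^m}.$$

Here $N<2n$ and $M\le3n$, so $2(\sqrt M+4)(1+\sqrt N)\le324n$. Lemma 1 gives (b).

**The asymptotic formula.** Put $\Lambda=\log_2\log_2T_a$, which tends to infinity. For a suitable $m=\Lambda+O(1)$, the bound in (a) exceeds $T_a$. So $s\ge n/(2\Lambda+O(1))-1$ is necessary.

Since $n^2\le T_a^{2/3}$, the bound in (b) is at most $T_a$ for a suitable $m=\Lambda-O(1)$. So at most $n/(2\Lambda-O(1))+1$ sensors suffice. As $\Lambda=o(n)$, (9) follows. ∎
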